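\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\X}{\mathbb{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ox}{\overline{x}}
\newcommand{\oy}{\overline{y}}
\newcommand{\ov}{\overline{v}}
\newcommand{\oa}{\overline{a}}
\newcommand{\oX}{\overline{X}}
\newcommand{\oP}{\overline{P}}
\newcommand{\hp}{\widehat{\partial}}
\newcommand{\ud}{\overline{d}{}^{\,2}}
\newcommand{\ve}{\varepsilon}
\newcommand{\vt}{\vartheta}
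\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title{Twice epi-differentiability of non-amenable functions\\ without parabolic regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu and Pan proved that the composition of a piecewise twice differentiable (PWTD) function with a mapping is properly twice epi-differentiable if the mapping is parabolically semidifferentiable, a metric subregularity condition holds, and the composition is parabolically regular. We replace these three hypotheses by a necessary and sufficient condition. In dimension $n$, the subgradient must be proximal, and the part of a graphical derivative lying over the parabolically irregular directions must have zero $(n+1)$-dimensional Hausdorff measure. We also show that every number between a finite second subderivative and its parabolic upper estimate is a limit of normalized linearization errors. This gives a chain rule for the second subderivative and a test for parabolic regularity, neither of which needs a constraint qualification or regularity of the outer function. We apply them to an arbitrary PWTD function composed with group norms, multilayer mappings, piecewise smooth mappings and eigenvalues.
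\end{abstract}

\noindent\textbf{AMS classification.} 49J52; 49J53; 90C46

\section{Introduction}

Let $\X$ be a Euclidean space of dimension $n$. We study the function
\begin{equation}\label{ffun}
 f(x):=\vt(F(x))\quad\text{for } x\in\X
\end{equation}
near a point $\ox\in\dom f$, and write $\oy:=F(\ox)$. The following hypotheses on $\vt:\R^m\to\overline{\R}:=\R\cup\{\infty\}$ and $F:\X\to\R^m$ are in force throughout.

\begin{assumption}\label{ass}\leavevmode
\begin{description}
\item[(i)] $\vt$ is piecewise twice differentiable (PWTD): its domain is a union of convex polyhedra $C_1,\ldots,C_s$, and on $C_i$ it agrees with a function $\vt_i$ that is twice differentiable on an open set containing $C_i$.
\item[(ii)] $F$ is semidifferentiable at $\ox$ and calm at every point near $\ox$.
\end{description}
\end{assumption}

Minimizing $f_0+f$ with a smooth $f_0$ is a common model for disjunctive and conic programs, eigenvalue optimization, and group sparse regression with folded concave penalties. In these problems $F$ may be nonsmooth and $\vt$ may fail to be Clarke regular, so $f$ need not be amenable.

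Rockafellar \cite{Roc88} proved that fully amenable functions are twice epi-differentiable. Mohammadi, Mordukhovich and Sarabi \cite{MMS21,MMS22,MS20} weakened his constraint qualification to the metric subregularity qualification condition (MSQC) and developed an approach through parabolic regularity. Liu and Pan \cite{LP} carried that approach over to \eqref{ffun}. Their main result \cite[Theorem 4.4]{LP} states that $f$ is properly twice epi-differentiable at $\ox$ for $\ov\in\hp f(\ox)$ provided that
\begin{itemize}
\item[(H1)] $F$ is parabolically semidifferentiable on an open set containing $\dom f$;
\item[(H2)] the MSQC holds at $\ox$;
\item[(H3)] $f$ is parabolically regular at $\ox$ for $\ov$.
\end{itemize}
Note that (H1) implies Assumption \ref{ass}(ii). To verify (H3), they assume $\partial\vt(\oy)=\hp\vt(\oy)$ and ask for one multiplier that makes an upper and a lower estimate of the second subderivative agree in all critical directions \cite[Theorem 5.1]{LP}.

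Several special structures have been treated separately. Benko et al.\ \cite{BGYZZ} related second subderivatives of disjunctive systems with $C^2$ data to directional multipliers, and Benko and Mehlitz \cite{BM} gave lower estimates for general compositions. Liu, Xu and Zhang \cite{LXZ} established a uniform parabolic expansion, called second-order gph-regularity, for piecewise $C^2$ mappings. Continuing \cite{MS24}, Ding, Sarabi and Wang \cite{DSW} characterized twice epi-differentiability of nonconvex spectral functions through their symmetric parts. Ouyang and Milzarek \cite[Proposition 3.3]{OM} proved it for definable prox-regular functions. For prox-regular, subdifferentially continuous functions there is also the theorem of Poliquin and Rockafellar (\cite{PR}, \cite[Theorem 13.40]{RW}), which equates the property with proto-differentiability of the subdifferential. The functions \eqref{ffun} are in general neither definable nor prox-regular.

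Our aim is to determine what is needed in place of (H1)--(H3). Theorem \ref{main} gives a necessary and sufficient condition for proper twice epi-differentiability, valid for every lower semicontinuous (lsc) function. Under (H1)--(H3), a certain cone in $\X\times\X$ is empty. For a proximal subgradient, what is needed is exactly that this cone have zero $(n+1)$-dimensional Hausdorff measure. Section \ref{sec4} also shows that (H2) alone gives twice epi-differentiability when $F$ is built from twice differentiable and Lipschitz semialgebraic mappings. Two examples show that (H3) is not necessary and yet cannot simply be deleted.

Our second main result concerns the value of the second subderivative. In Section \ref{sec3} we prove that a gap between a finite second subderivative and its parabolic upper estimate is filled by limits of linearization errors. These errors add up under composition. This leads in Section \ref{sec5} to a chain rule and a test for parabolic regularity under Assumption \ref{ass} alone (Theorem \ref{chain}). We apply both to four types of inner mappings, each time with an arbitrary PWTD outer function.

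\medskip\noindent
\textbf{Notation.} $\B(x,\ve)$ is a closed ball, $[k]:=\{1,\ldots,k\}$, and $\mathcal{H}^k$ is the $k$-dimensional Hausdorff measure. We write $(\xi F)(x):=\la\xi,F(x)\ra$. For a differentiable mapping $G$, $\nabla G(x)$ is the adjoint of $G'(x)$, and $\nabla^2G(x)$ is the second derivative. A mapping $G$ is calm at $x$ if $G(x')-G(x)=O(\|x'-x\|)$ as $x'\to x$. The space of real symmetric $m\times m$ matrices, with the trace inner product, is $\mathbb{S}^m$, and $A^\dagger$ is the Moore--Penrose inverse of $A$.

\section{Preliminaries}

We follow the terminology of \cite{RW}. Throughout, $h:\X\to\overline{\R}$ is lsc and finite at $\ox$. All notions below are local, so they also apply to $f$, which is lsc near $\ox$.

\begin{definition}
A vector $v$ is a regular subgradient of $h$ at $x\in\dom h$, written $v\in\hp h(x)$, if $h(x')\ge h(x)+\la v,x'-x\ra+o(\|x'-x\|)$. It is proximal if the remainder can be taken as $-\frac r2\|x'-x\|^2$ near $x$ for some $r>0$. The limiting subdifferential $\partial h(x)$ consists of the limits of $v^k\in\hp h(x^k)$ with $x^k\to x$ and $h(x^k)\to h(x)$. Its directional version $\partial h(x;w)\subset\partial h(x)$ (cf.\ \cite{Gfr}) uses only points $x^k=x+\tau_kw^k$ with $\tau_k\downarrow0$ and $w^k\to w$.
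\end{definition}

For a locally Lipschitz function $g$ and a locally Lipschitz mapping $\Phi$, \cite[Theorem 10.49]{RW} gives
\begin{equation}\label{lipchain}
 \partial(g\circ\Phi)(x)\subset\bigcup\big\{\partial(\xi\Phi)(x)\mid \xi\in\partial g(\Phi(x))\big\}.
\end{equation}
If $g$ is Lipschitz and positively homogeneous, then
\begin{equation}\label{euler}
 \partial g(td)=\partial g(d)\ \text{ for } t>0,\qquad \la\zeta,d\ra=g(d)\ \text{ for }\zeta\in\partial g(d).
\end{equation}
The second identity follows by testing regular subgradients along rays and passing to the limit.

\begin{definition}
The MSQC holds at $\ox$ if there is $\kappa>0$ with $\dist(x,\dom f)\le\kappa\dist(F(x),\dom\vt)$ for all $x$ near $\ox$.
\end{definition}

\subsection{Subderivatives and tangent cones}

The subderivative of $h$ is $dh(\ox)(w):=\liminf_{\tau\downarrow0,w'\to w}\tau^{-1}[h(\ox+\tau w')-h(\ox)]$. The mapping $F$ is semidifferentiable at $\ox$ if the corresponding quotients have a limit $dF(\ox)(w)\in\R^m$ for every $w$. From now on we fix $\ov\in\hp h(\ox)$, so that $dh(\ox)\ge\la\ov,\cdot\ra$. The critical cone is
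\[
 \mathcal{C}_h(\ox,\ov):=\{w\in\X\mid dh(\ox)(w)=\la\ov,w\ra\}.
\]
The tangent cone $\mathcal{T}_S(x)$ to a set $S$ at $x\in S$ consists of the limits of $(x^k-x)/\tau_k$ with $x^k\in S$ and $\tau_k\downarrow0$. It is taken to be empty if $x\notin S$.

\begin{definition}
For $r>0$, let $\mathcal{G}_r$ be the set of pairs $(x,v)$ with $x\in\dom h\cap\B(\ox,1/r)$ and
\[
 h(x')\ge h(x)+\la v,x'-x\ra-\tfrac r2\|x'-x\|^2\quad\text{for all }x'\in\B(\ox,1/r).
\]
Put $\mathcal{D}_h:=\bigcup_{r\in\mathbb{N}}\mathcal{T}_{\mathcal{G}_r}(\ox,\ov)$.
\end{definition}

The set $\mathcal{G}_r$ is a local version of the graph of the level proximal subdifferential \cite{WW}. The union is increasing, so $\mathcal{D}_h$ depends only on the behaviour of $h$ near $\ox$. It is contained in the tangent cone to $\operatorname{gph}\hp h$ at $(\ox,\ov)$, that is, in the graph of the graphical derivative of $\hp h$.

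\subsection{Second and parabolic subderivatives}

Put $\Delta^2_\tau h(\ox|\ov)(w):=2\tau^{-2}[h(\ox+\tau w)-h(\ox)-\tau\la\ov,w\ra]$. We usually drop $(\ox|\ov)$ from this and the related symbols. Since $\ov\in\hp h(\ox)$,
\begin{equation}\label{reg}
 \liminf_{\tau\downarrow0}\,\inf_{w\in B}\,\tau\Delta^2_\tau h(w)\ge0\quad\text{for every bounded }B\subset\X.
\end{equation}

\begin{definition}
The second subderivative and the upper epi-limit are
\[
 d^2h(w):=\sup_{\ve>0}\,\liminf_{\tau\downarrow0}\inf_{\B(w,\ve)}\Delta^2_\tau h,\qquad
 \ud h(w):=\sup_{\ve>0}\,\limsup_{\tau\downarrow0}\inf_{\B(w,\ve)}\Delta^2_\tau h.
\]
The function $h$ is twice epi-differentiable at $\ox$ for $\ov$ if $d^2h=\ud h$, and properly so if in addition $d^2h>-\infty$.
\end{definition}

The equality $d^2h=\ud h$ holds exactly when, for every $w$ and every $\tau_k\downarrow0$, there is a recovery sequence $w^k\to w$ with $\Delta^2_{\tau_k}h(w^k)\to d^2h(w)$. The function $d^2h$ is lsc and positively homogeneous of degree $2$ \cite[Proposition 13.5]{RW}.

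\begin{definition}
For $w\in\mathcal{C}_h(\ox,\ov)$, the parabolic difference quotients are
\begin{equation}\label{parq}
 \Delta^2_\tau h(\ox)(w|z):=\frac{h(\ox+\tau w+\frac12\tau^2z)-h(\ox)-\tau dh(\ox)(w)}{\tau^2/2}
 =\Delta^2_\tau h\big(w+\tfrac\tau2z\big)+\la\ov,z\ra.
\end{equation}
Their lower limit as $\tau\downarrow0$ and the last argument tends to $z$ is denoted by $d^2h(\ox)(w|z)$. If they epi-converge in $z$ and the limit is not identically $\infty$, then $h$ is parabolically epi-differentiable at $\ox$ for $w$. The function $h$ is parabolically regular at $\ox$ for $\ov$ if
\[
 d^2h(w)=q_h(w):=\inf_{z\in\X}\big\{d^2h(\ox)(w|z)-\la\ov,z\ra\big\}\quad\text{for all }w\in\mathcal{C}_h(\ox,\ov).
\]
\end{definition}

We do not require this infimum to be attained. Since parabolic epi-differentiability will not be assumed, we need an upper version of $q_h$.

\begin{definition}
The \emph{parabolic upper estimate} and the set of \emph{irregular directions} are
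\[
 p_h(w):=\inf_{R>0}\,\limsup_{\tau\downarrow0}\inf_{\B(w,R\tau)}\Delta^2_\tau h,\qquad
 W_h:=\{w\in\X\mid d^2h(w)<p_h(w)\}.
\]
\end{definition}

\begin{lemma}\label{basic}
The following assertions hold.
\begin{enumerate}
\item[(i)] $d^2h\le\ud h\le p_h$, and $d^2h=\infty$ outside $\mathcal{C}_h(\ox,\ov)$. In particular $W_h\subset\mathcal{C}_h(\ox,\ov)$.
\item[(ii)] If $w\in\mathcal{C}_h(\ox,\ov)$, then $d^2h(w)\le q_h(w)\le p_h(w)$. If moreover $h$ is parabolically epi-differentiable at $\ox$ for $w$, then $q_h(w)=p_h(w)$.
\item[(iii)] These four statements are equivalent: $\ov$ is proximal; $d^2h>-\infty$; $d^2h(w)>-\infty$ for all $w\ne0$; $0\notin W_h$.
\end{enumerate}
Hence, if $W_h=\emptyset$, then $h$ is parabolically regular and properly twice epi-differentiable at $\ox$ for $\ov$.
\end{lemma}
\begin{proof}
\textbf{(i)} We have $\B(w,R\tau)\subset\B(w,\ve)$ for small $\tau$, and $dh(\ox)(w)>\la\ov,w\ra$ off the critical cone.

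\textbf{(ii)} The first inequality follows from \eqref{parq}. Given $R$, take $\tau_k\downarrow0$ and minimizers $w+\frac12\tau_kz^k$ of $\Delta^2_{\tau_k}h$ over $\B(w,R\tau_k)$. A cluster point $z$ of $\{z^k\}$ satisfies $d^2h(\ox)(w|z)-\la\ov,z\ra\le\limsup_{\tau\downarrow0}\inf_{\B(w,R\tau)}\Delta^2_\tau h$. Thus $q_h(w)\le p_h(w)$. Under parabolic epi-differentiability, every $z$ has a recovery sequence along every $\tau_k\downarrow0$. Taking $R=\|z\|+1$ then gives $p_h(w)\le d^2h(\ox)(w|z)-\la\ov,z\ra$.

\textbf{(iii)} From $\ov\in\hp h(\ox)$ we get $p_h(0)=0$. If $\ov$ is proximal, then $d^2h\ge-r\|\cdot\|^2$ for some $r$, and the other three statements hold. Otherwise there are $\tau_k\downarrow0$ and unit vectors $w^k\to w$ with $\Delta^2_{\tau_k}h(w^k)\to-\infty$. Then $d^2h(w)=-\infty$, and $d^2h(0)=-\infty$ by homogeneity and lower semicontinuity. So the other three statements fail.
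\end{proof}

\section{Linearization errors of lsc and PWTD functions}\label{sec3}

The linearization error of $h$ at $\ox$ associated with a pair $(x,v)$ is
\[
 e_h(x,v):=h(\ox)-h(x)+\la v,x-\ox\ra.
\]
This quantity is familiar from bundle methods \cite{HL}. For $\vt$, the base point is $\oy$. If a mapping $G$ is twice differentiable near $\ox$, then expanding $G$ and $G'$ gives
\begin{equation}\label{smooth}
 G(\ox)-G(x)+G'(x)(x-\ox)=\tfrac12\nabla^2G(\ox)(x-\ox,x-\ox)+o(\|x-\ox\|^2).
\end{equation}
On the other hand, by \eqref{euler}, the errors vanish for a Lipschitz positively homogeneous function of $x-\ox$. They therefore measure curvature and ignore kinks at $\ox$.

\begin{definition}
For $w\in\X$, let $\Gamma_h(w)$ be the set of limits in $[-\infty,\infty]$ of $2\tau_k^{-2}e_h(x^k,v^k)$, where $x^k=\ox+\tau_kw^k$, $\tau_k\downarrow0$, $w^k\to w$ and $\hp h(x^k)\ni v^k\to\ov$.
\end{definition}

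This set is closed, by a diagonal argument. Such sequences, with Clarke subgradients, underlie the second-order derivatives of Chaney \cite{Cha}; see also \cite{HN}. Those works evaluate difference quotients along them, whereas we evaluate linearization errors.

\begin{theorem}\label{gap}
Let $\ov\in\hp h(\ox)$ and $w\in\mathcal{C}_h(\ox,\ov)$. Then $d^2h(w)\in\Gamma_h(w)$. If $d^2h(w)$ is finite, then
\[
 [\,d^2h(w),\,p_h(w)\,]\subset\Gamma_h(w).
\]
\end{theorem}
\begin{proof}
Write $\alpha:=d^2h(w)$ and $\psi(t,u):=\frac t2\Delta^2_th(u)$, and fix $\ve\in(0,1)$. In each case below we choose $T\in(0,\ve]$, $\rho\in(0,\ve/2]$, $t_0\in(0,T)$, $u^0\in\B(w,\rho)$ and a $C^1$ function $\theta$ with $\theta(0)=0$, so that $\chi(t,u):=\psi(t,u)-\theta(t)$ satisfies
\[
 \chi\ge-\ve\rho\ \text{ on }(0,T]\times\B(w,2\rho),\qquad \chi(T,\cdot)\ge0\ \text{ on }\B(w,2\rho),\qquad \chi(t_0,u^0)<0.
\]
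Lemma \ref{box} in the Appendix then provides $t\in(0,T]$, $u\in\B(w,\ve)$ and $v\in\hp h(\ox+tu)$ with $\|v-\ov\|\le2\ve$ and $2t^{-2}e_h(\ox+tu,v)=2\theta'(t)$. As $\ve$ is arbitrary, it suffices to control $2\theta'$ on $(0,T]$.

\smallskip\noindent
\textbf{Case 1: $-\infty<\alpha<c<p_h(w)$.} Let $\theta(t)=ct/2$. Since $\alpha>-\infty$, there are $M>0$ and $\rho_0\in(0,\ve)$ with $\chi(t,u)\ge-Mt$ on $(0,\rho_0]\times\B(w,\rho_0)$. Put $R=M/\ve$. Since $c<p_h(w)$, there are arbitrarily small $T$ with $\chi(T,\cdot)\ge0$ on $\B(w,2RT)$. Take one with $\max\{T,2RT\}\le\rho_0$ and put $\rho=RT$, so that $MT=\ve\rho$. The pair $(t_0,u^0)$ exists because $\alpha<c$. Here $2\theta'=c$, so $c\in\Gamma_h(w)$.

\smallskip\noindent
\textbf{Case 2: $\alpha$ is finite.} Choose $\rho$ with $\psi(t,u)\ge(\alpha/2-\ve)t$ on $(0,\rho]\times\B(w,2\rho)$. Then choose $t_0\le\rho/2$ and $u^0$ with $\psi(t_0,u^0)<(\alpha/2+\ve)t_0$. Put $T=2t_0$ and $\theta(t)=\alpha t/2+\ve t(3-2t/t_0)$. Then $\chi(t_0,u^0)<0$ and $\chi(t,u)\ge-\ve t(4-2t/t_0)$. The last bound vanishes at $T$ and is at least $-2\ve t_0\ge-\ve\rho$. Since $|2\theta'-\alpha|\le10\ve$, we get $\alpha\in\Gamma_h(w)$.

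\smallskip\noindent
\textbf{Case 3: $\alpha=-\infty$.} Put $\rho=\ve/2$. By \eqref{reg}, there is $T\le\ve^3$ with $\psi\ge-\ve\rho$ on $(0,T]\times\B(w,2\rho)$. Let $\theta(t)=-\ve\rho t/T$. The pair $(t_0,u^0)$ exists because $\alpha=-\infty$. Since $2\theta'\le-1/\ve$, we get $-\infty\in\Gamma_h(w)$.

\smallskip\noindent
\textbf{Case 4: $\alpha=\infty$.} Choose $\rho$ with $\psi(t,u)\ge2t/\ve$ on $(0,\rho]\times\B(w,2\rho)$, and put $T=\ve^2\rho/2$. As $w$ is critical, there are $t_0$ and $u^0$ with $\psi(t_0,u^0)<T/(2\ve)$. Let $\theta(t)=\ve^{-1}[t+Tt/(t+t_0)]$. Then $\theta\le2T/\ve=\ve\rho$ on $[0,T]$ and $\theta(t_0)>T/(2\ve)$, which gives the three requirements. Since $\theta'\ge1/\ve$, we get $\infty\in\Gamma_h(w)$.

\smallskip
The endpoint $p_h(w)$ is covered by the closedness of $\Gamma_h(w)$.
\end{proof}

We turn to the outer function. Pieces that miss $\oy$ play no role near $\oy$, so we assume that $\oy\in C_i$ for all $i$. Near $\oy$, the polyhedron $C_i$ coincides with $\oy+\mathcal{T}_{C_i}(\oy)$. For $u\in\mathcal{T}_{C_i}(\oy)$, the numbers
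\[
 d\vt(\oy)(u)=\la\nabla\vt_i(\oy),u\ra\quad\text{and}\quad d^2\vt(\oy)(u):=\la u,\nabla^2\vt_i(\oy)u\ra
\]
are one-sided derivatives of $t\mapsto\vt(\oy+tu)$ at $0$, so they do not depend on $i$; see \cite[Lemma 3.2 and Proposition 3.3]{LP}. Both are continuous on $\mathcal{T}_{\dom\vt}(\oy)=\bigcup_i\mathcal{T}_{C_i}(\oy)$, and for $y\in\dom\vt$,
\begin{equation}\label{taylor}
 \vt(y)=\widetilde\vt(y)+o(\|y-\oy\|^2),\qquad
 \widetilde\vt(y):=\vt(\oy)+d\vt(\oy)(y-\oy)+\tfrac12d^2\vt(\oy)(y-\oy).
\end{equation}

\begin{lemma}\label{pwtd}
The following assertions hold.
\begin{enumerate}
\item[(i)] Near $\oy$, the function $\vt$ is Lipschitz relative to its domain.
\item[(ii)] If $y^k=\oy+\tau_ku^k$ with $\tau_k\downarrow0$ and $u^k\to u$, and if $\xi^k\in\hp\vt(y^k)$, then $2\tau_k^{-2}e_\vt(y^k,\xi^k)\to d^2\vt(\oy)(u)$. The sequence $\{\xi^k\}$ need not be bounded.
\end{enumerate}
\end{lemma}
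\begin{proof}
\textbf{(i)} Let $y\in C_i$ and $y'\in C_j$ be near $\oy$, and let $y''$ be the projection of $y$ onto $C_i\cap C_j$. By Hoffman's error bound, $\|y-y''\|\le c\dist(y,C_j)\le c\|y-y'\|$ for a constant $c$. Now use $\vt_i(y'')=\vt_j(y'')$ and the local Lipschitz continuity of $\vt_i$ and $\vt_j$.

\textbf{(ii)} Splitting the sequence, we may assume that all $y^k$ lie in one $C_i$. For large $k$, the points $\oy+t(y^k-\oy)$ with $0\le t\le2$ lie in $C_i$. Testing $\xi^k$ in both directions along this segment gives $\la\xi^k,y^k-\oy\ra=\la\nabla\vt_i(y^k),y^k-\oy\ra$. It remains to apply \eqref{smooth} to $\vt_i$ at $\oy$.
\end{proof}

\section{Twice epi-differentiability of $f$}\label{sec4}

We can now state the condition that replaces (H1)--(H3).

\begin{theorem}\label{main}
Let $f$ be given by \eqref{ffun}, or more generally let $f$ be any function that is lsc near $\ox\in\dom f$. For $\ov\in\hp f(\ox)$, the following assertions are equivalent.
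\begin{enumerate}
\item[(i)] $f$ is properly twice epi-differentiable at $\ox$ for $\ov$.
\item[(ii)] $\ov$ is proximal, and $\mathcal{D}_f$ is a countable union of Lipschitz images of subsets of $\X$.
\item[(iii)] $0\notin W_f$ and $\mathcal{H}^{n+1}\big(\mathcal{D}_f\cap(W_f\times\X)\big)=0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Write $\phi_\tau:=\Delta^2_\tau f$, $\phi^-:=d^2f$ and $\phi^+:=\ud f$.

\smallskip\noindent
\textbf{(i)$\Rightarrow$(ii).} By Lemma \ref{basic}(iii), $\ov$ is proximal. Fix $r$ and $(w,\eta)\in\mathcal{T}_{\mathcal{G}_r}(\ox,\ov)$. There are $\tau_k\downarrow0$ and $(w^k,\eta^k)\to(w,\eta)$ with $(\ox+\tau_kw^k,\ov+\tau_k\eta^k)\in\mathcal{G}_r$. Hence
\[
 \phi_{\tau_k}(w')\ge\phi_{\tau_k}(w^k)+2\la\eta^k,w'-w^k\ra-r\|w'-w^k\|^2\quad\text{whenever }\|w'\|\le1/(r\tau_k).
\]
Inserting a recovery sequence for $w'$ and letting $k\to\infty$, we obtain
\[
 \phi^-(w')\ge\phi^-(w)+2\la\eta,w'-w\ra-r\|w'-w\|^2\quad\text{for all }w'\in\X.
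\]
The choice $w'=0$ shows that $\phi^-(w)$ is finite. If $(w',\eta')$ is another element of the same tangent cone, adding the two inequalities gives $\la\eta-\eta',w-w'\ra\ge-r\|w-w'\|^2$. Therefore
\[
 r\|w-w'\|\le\|(\eta+2rw)-(\eta'+2rw')\|.
\]
As in Minty's parametrization, $(w,\eta)$ is thus a Lipschitz function of $\eta+2rw\in\X$ on $\mathcal{T}_{\mathcal{G}_r}(\ox,\ov)$.

\smallskip\noindent
\textbf{(ii)$\Rightarrow$(iii).} We have $\mathcal{H}^{n+1}(\mathcal{D}_f)=0$, and $0\notin W_f$ by Lemma \ref{basic}(iii).

\smallskip\noindent
\textbf{(iii)$\Rightarrow$(i).} By Lemma \ref{basic}(iii), $\ov$ is proximal and $\phi^->-\infty$. After a translation and the subtraction of an affine function, $\ox=\ov=0$ and $f(0)=0$. After adding the indicator of a small closed ball, $f$ is lsc on $\X$ and $\phi_\tau\ge-r_0\|\cdot\|^2$ for all $\tau>0$ and some $r_0>0$. Suppose that $\phi^-(w^0)<\beta<\phi^+(w^0)$ for some $w^0$ and $\beta$. We derive a contradiction in two steps.

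\emph{Step 1: the Moreau envelopes oscillate on an open set.} For an integer $r\ge2r_0$, put
\begin{equation}\label{env}
 E_\tau(y):=\min_{w\in\X}\big\{\phi_\tau(w)+r\|w-y\|^2\big\}=\tau^{-2}\min_{x\in\X}\big\{2f(x)+r\|x-\tau y\|^2\big\}=\tau^{-2}E_1(\tau y).
\end{equation}
Comparison with $w=0$ shows that each minimizer satisfies $(r-r_0)\|w\|^2\le2r\la w,y\ra$, whence $\|w\|\le4\|y\|$. So $E_\tau(0)=0$, and the functions $E_\tau$ are Lipschitz on bounded sets, uniformly in $\tau$. It follows that $E^-:=\liminf_{\tau\downarrow0}E_\tau$ and $E^+:=\limsup_{\tau\downarrow0}E_\tau$ are finite and continuous. From $E_\tau(y)\le\inf_{\B(w,\ve)}\phi_\tau+r(\|w-y\|+\ve)^2$ we also get
\begin{equation}\label{envup}
 E^\pm(y)\le\phi^\pm(w)+r\|w-y\|^2\quad\text{for all }w,y\in\X.
\end{equation}
In particular $E^-(w^0)<\beta$. On the other hand, there are $\ve>0$ and a sequence $t_k\downarrow0$, independent of $r$, with $\phi_{t_k}\ge\beta$ on $\B(w^0,\ve)$. Distinguishing whether or not a minimizer lies in this ball, we find
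\[
 E_{t_k}(w^0)\ge\min\big\{\beta,\ r\ve^2-16r_0\|w^0\|^2\big\}.
\]
Fix $r$ so large that this minimum equals $\beta$. Then
\[
 U:=\{(y,c)\in\X\times\R\mid E^-(y)<c<E^+(y)\}
\]
is open and nonempty.

\emph{Step 2: $U$ lies in the image of $\mathcal{D}_f\cap(W_f\times\X)$ under the polynomial mapping}
\[
 \Pi(w,\eta):=\big(w+\eta/r,\ \la\eta,w+\eta/r\ra\big).
\]
Fix $(y,c)\in U$. The function $\omega(\tau):=E_1(\tau y)-c\tau^2$ is continuous on $[0,\infty)$ and vanishes at $0$. By \eqref{env}, it takes both signs in every interval $(0,\delta)$. Choose $T_k\downarrow0$ with $\omega(T_k)>0$. The minimum of $\omega$ over $[0,T_k]$ is negative, so it is attained at some $\tau_k\in(0,T_k)$. Let $w^k$ be a minimizer for $E_{\tau_k}(y)$, and put $x^k=\tau_kw^k$ and $\eta^k=r(y-w^k)$. The smooth function
\[
 \tau\mapsto2f(x^k)+r\|x^k-\tau y\|^2-c\tau^2
\]
majorizes $\omega$ and agrees with it at $\tau_k$. It thus has a local minimum at $\tau_k$, and differentiation gives $\la\eta^k,y\ra=c$. Furthermore, expanding the squares in the minimality of $x^k$ gives
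\[
 f(x')\ge f(x^k)+\la\tau_k\eta^k,x'-x^k\ra-\tfrac r2\|x'-x^k\|^2\quad\text{for all }x'\in\X,
\]
so $(\tau_kw^k,\tau_k\eta^k)\in\mathcal{G}_r$ for large $k$. Along a subsequence, $(w^k,\eta^k)$ converges to some $(w,\eta)\in\mathcal{D}_f$ with $\Pi(w,\eta)=(y,c)$. Finally, $\omega(\tau_k)<0$ means that $E_{\tau_k}(y)<c$. Together with \eqref{envup}, this yields
\[
 \phi^-(w)+r\|w-y\|^2\le c<E^+(y)\le\phi^+(w)+r\|w-y\|^2.
\]
Hence $\phi^-(w)<\phi^+(w)\le p_f(w)$, that is, $w\in W_f$.

A locally Lipschitz mapping sends $\mathcal{H}^{n+1}$-null sets to $\mathcal{H}^{n+1}$-null sets. Since $\mathcal{H}^{n+1}(U)>0$, Step 2 contradicts (iii).
\end{proof}

\begin{remark}
(a) Under (H1) and (H2), $f$ is parabolically epi-differentiable at $\ox$ for every critical direction \cite[Proposition 4.3]{LP}. By Lemma \ref{basic}, (H3) then says that $W_f=\emptyset$. So the twice epi-differentiability asserted in \cite[Theorem 4.4]{LP} is the case in which (iii) holds vacuously.

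(b) The use of Moreau envelopes comes from \cite{PR}. In contrast with the criterion there, Theorem \ref{main} needs no prox-regularity. It also asks only for an outer estimate of a tangent cone, while proto-differentiability requires the existence of a set limit.
\end{remark}

For the inner mappings most often met in applications, the equality $d^2f=\ud f$ can be proved directly. For semialgebraic functions it is a consequence of the monotonicity theorem (compare \cite[Proposition 3.3]{OM}). The next result allows arbitrary twice differentiable data as well. We say that $F$ has \emph{layers} $\Phi_1,\ldots,\Phi_N$ if $F=\Phi_N\circ\cdots\circ\Phi_1$ near $\ox$, and we then put $\oa_0:=\ox$ and $\oa_l:=\Phi_l(\oa_{l-1})$. Sums, products and tuples fit this format if unused variables are carried along.

\begin{proposition}\label{tame}
Suppose that each layer $\Phi_l$ is, on a ball around $\oa_{l-1}$, either twice differentiable, or Lipschitz and semialgebraic. If the MSQC holds at $\ox$, then $f$ is twice epi-differentiable at $\ox$ for every $\ov\in\hp f(\ox)$, and properly so if $\ov$ is proximal.
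\end{proposition}
\begin{proof}
Replace each twice differentiable layer by its second-order Taylor polynomial at $\oa_{l-1}$. As all layers are locally Lipschitz, this produces a semialgebraic mapping $\widetilde F$ with $\widetilde F(x)=F(x)+o(\|x-\ox\|^2)$. The function $\widetilde\vt$ in \eqref{taylor} is PWTD and semialgebraic. By Lemma \ref{pwtd}(i), there are $\delta,\ell>0$ such that $\vt$ and $\widetilde\vt$ are $\ell$-Lipschitz on $D:=\dom\vt\cap\B(\oy,\delta)$, and $F$ and $\widetilde F$ are $\ell$-Lipschitz near $\ox$. With $L:=2\ell+\kappa(\ell^2+\|\ov\|+1)$, define near $\ox$ the semialgebraic function
\[
 g(x):=\min_{y\in D}\big\{\widetilde\vt(y)+L\|\widetilde F(x)-y\|\big\}.
\]
Comparison with $\oy$ shows that a minimizer $y$ satisfies $\|y-\oy\|\le4\ell\|x-\ox\|$. In particular $g(\ox)=f(\ox)$. For $x\in\dom f$, the choice $y=F(x)$ gives $g(x)\le f(x)+o(\|x-\ox\|^2)$. Thus $d^2g\le d^2f$, where both are formed at $(\ox|\ov)$.

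Now let $x$ be near $\ox$, let $y$ be a minimizer for $g(x)$, and put $a=\|F(x)-y\|$. By the MSQC there is $x'\in\dom f$ with $\|x'-x\|\le\kappa a=O(\|x-\ox\|)$. Since $f(x')\le\vt(y)+\ell(1+\ell\kappa)a$, we get
\begin{equation}\label{repair}
 f(x')-\la\ov,x'-x\ra+\|x'-x\|\le\vt(y)+La=g(x)+o(\|x-\ox\|^2).
\end{equation}

For fixed $w$ and $\ve$, the function $\tau\mapsto\min_{\B(w,\ve)}\Delta^2_\tau g$ is semialgebraic, hence monotone near $0$ \cite[Theorem 4.1]{DM}. So $\ud g=d^2g$. Let $\beta>d^2f(w)$ and $\tau_k\downarrow0$, and choose $w^k\to w$ with $\Delta^2_{\tau_k}g(w^k)\le\beta$ for large $k$. Applying \eqref{repair} at $\ox+\tau_kw^k$ gives a bounded sequence $\{\widehat w^k\}$ with
\[
 \Delta^2_{\tau_k}f(\widehat w^k)+2\tau_k^{-1}\|\widehat w^k-w^k\|\le\beta+o(1).
\]
Multiplying by $\tau_k$ and using \eqref{reg}, we see that $\widehat w^k\to w$. Hence $\ud f(w)\le\beta$, and so $\ud f=d^2f$. The last claim follows from Lemma \ref{basic}(iii).
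\end{proof}

In the next two examples $\X=\R^2$, $\ox=\ov=0$ and $e_1=(1,0)$. The function $\vt$ is finite, convex and piecewise linear, so (H2) holds. The mapping $F$ is the sum of a quadratic mapping and a positively homogeneous mapping $H$ that is $C^2$ away from the origin. Since $H(\tau w+\frac12\tau^2z)=\tau H(w+\frac12\tau z)$, (H1) holds too.

\begin{example}[(H3) is not necessary]\label{ex1}
Let $\vt(y)=\max\{y,0\}$ and $F(x)=x_1+x_1^2-\|x\|$. Then $0\le f(x)\le x_1^2$, and $d^2f=p_f=0$ off the ray $\{te_1\mid t>0\}$. For $x=\tau e_1+O(\tau^2)$ we have $\|x\|-x_1=O(\tau^3)$, so $q_f(e_1)=p_f(e_1)=2$. But $f$ vanishes at $(\tau,\sqrt{2\tau^3+\tau^4})$, so $d^2f(e_1)=0$. Thus $W_f$ is this ray and (H3) fails. The effect resembles the H\"older behaviour of solutions of perturbed nonlinear programs \cite[Chapter 4]{BS}.

To check Theorem \ref{main}(iii), let $(te_1,\eta)\in\mathcal{D}_f$ with $t>0$. Then $\eta=\lim\xi_k\nabla F(x^k)/\tau_k$, where $x^k/\tau_k\to te_1$, $\xi_k\in\partial\vt(F(x^k))$ and
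\[
 \nabla F(x)=\big(1-x_1/\|x\|+2x_1,\ -x_2/\|x\|\big).
\]
We may assume that the sign of $F(x^k)$ is constant. If it is negative, then $\eta=0$. If it is positive, then $\xi_k=1$ and $x_2^k/\|x^k\|=O(\tau_k)$, so $\eta_1=2t$. If $F(x^k)=0$, then $|x_2^k|/\|x^k\|\sim\sqrt{2t\tau_k}$, so $\xi_k\to0$ and $\eta_1=0$. Hence $\mathcal{D}_f\cap(W_f\times\X)$ lies in two planes, and $f$ is properly twice epi-differentiable at $0$ for $0$.
\end{example}

\begin{example}[(H3) cannot be deleted]\label{ex2}
Let $\omega(a)=a(2+\sin\log a)/4$ for $a>0$ and $\omega(0)=0$. Then $0<\omega'<1$, and $t\mapsto\omega(t^4)$ is $C^2$. With $a(x):=(x_2/\|x\|)^4$, let
\[
 \vt(y)=\max\{y_1,0\}+y_2,\qquad F(x)=\big(\|x\|^2-\|x\|a(x),\ \|x\|\,\omega(a(x))\big),\qquad F(0)=0.
\]
For $0<\|x\|\le1$,
\[
 f(x)=\|x\|\big[\max\{\|x\|-a(x),0\}+\omega(a(x))\big]\ge\|x\|\,\omega(\|x\|)>0,
\]
with equality in the first inequality if $a(x)=\|x\|$. So $0$ is a proximal subgradient, and
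\[
 \Delta^2_\tau f(w)\ge\|w\|^2\big(1+\tfrac12\sin\log(\tau\|w\|)\big)
\]
for $w$ near $e_1$ and small $\tau$. Equality holds at unit vectors $w_\tau\to e_1$ with $a(w_\tau)=\tau$. Hence $d^2f(e_1)=1/2$ and $\ud f(e_1)=3/2$.
\end{example}

\section{Parabolic regularity of $f$}\label{sec5}

Fix $\ov\in\hp f(\ox)$. If $w\in\mathcal{C}_f(\ox,\ov)$, then $w$ is tangent to $\dom f$, so $dF(\ox)(w)\in\mathcal{T}_{\dom\vt}(\oy)$. Therefore
\[
 \sigma(w):=d^2\vt(\oy)(dF(\ox)(w))
\]
is a real number. It is the contribution of $\vt$ to the second subderivative. The contribution of $F$ is described as follows.

\begin{definition}
A sequence $(\tau_k,x^k,v^k,y^k,\xi^k)$ is \emph{admissible} for $w$ if $\tau_k\downarrow0$, $(x^k-\ox)/\tau_k\to w$, $v^k\to\ov$ and
\[
 y^k=F(x^k)+o(\tau_k^2),\qquad \xi^k\in\hp\vt(y^k),\qquad v^k\in\hp(\xi^kF)(x^k).
\]
Let $K(w)$ be the set of limits in $[-\infty,\infty]$, along admissible sequences, of
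\[
 2\tau_k^{-2}e_{\xi^kF}(x^k,v^k)=2\tau_k^{-2}\big[\la v^k,x^k-\ox\ra-\la\xi^k,F(x^k)-\oy\ra\big].
\]
Let $K_b(w)$ be the subset obtained from sequences for which $\{\xi^k\}$ converges.
\end{definition}

\begin{theorem}\label{chain}
Under Assumption \ref{ass}, the following assertions hold for $\ov\in\hp f(\ox)$.
\begin{enumerate}
\item[(i)] For every $w\in\mathcal{C}_f(\ox,\ov)$ there is $c\in K(w)$ such that
\[
 d^2f(\ox|\ov)(w)=d^2\vt(\oy)(dF(\ox)(w))+c.
\]
If this value is finite, then $[\,d^2f(w),p_f(w)\,]\subset\sigma(w)+K(w)$.
\item[(ii)] Suppose that for every nonzero $w\in\mathcal{C}_f(\ox,\ov)$, the set $K(w)$ contains neither $-\infty$ nor a nondegenerate interval. Then $f$ is parabolically regular and properly twice epi-differentiable at $\ox$ for $\ov$.
\end{enumerate}
If $F$ is Lipschitz near $\ox$ and the MSQC holds at $\ox$, both assertions hold with $K_b$ in place of $K$.
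\end{theorem}
\begin{proof}
By (i) and Lemma \ref{basic}, the hypothesis of (ii) gives $W_f=\emptyset$, and (ii) follows. By Theorem \ref{gap}, assertion (i) follows once we show that $\Gamma_f(w)\subset\sigma(w)+K(w)$.

First fix $x$ near $\ox$ and $v\in\hp f(x)$. By \cite[Proposition 8.5]{RW}, there is a $C^1$ function $\varphi$ with $\nabla\varphi(x)=v$ such that $x$ is the unique minimizer of $f-\varphi$ on a small ball $\B(x,\delta)$. We use the usual quadratic penalty. For $r>0$, let $(x_r,y_r)$ minimize
\[
 \vt(y')-\varphi(x')+\tfrac r2\|F(x')-y'\|^2\quad\text{over }\B(x,\delta)\times\B(F(x),\delta),
\]
and put $a_r=\|F(x_r)-y_r\|$. The optimal value is at most $f(x)-\varphi(x)$, so $a_r\to0$ as $r\to\infty$. Each cluster point has the form $(x',F(x'))$ with $(f-\varphi)(x')\le(f-\varphi)(x)$. Hence $(x_r,y_r)\to(x,F(x))$. Since $\vt$ is continuous on its domain, $\vt(y_r)\to f(x)$, and consequently $ra_r^2\to0$.

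For large $r$ the minimizer is an interior point. Minimality in $y'$ gives $\xi_r:=r(F(x_r)-y_r)\in\hp\vt(y_r)$. By the calmness of $F$ at $x_r$,
\[
 \tfrac r2\|F(x')-y_r\|^2=\tfrac r2a_r^2+\la\xi_r,F(x')-F(x_r)\ra+O(\|x'-x_r\|^2),
\]
so minimality in $x'$ gives $v_r:=\nabla\varphi(x_r)\in\hp(\xi_rF)(x_r)$. Moreover $v_r\to v$ and
\begin{equation}\label{add}
 e_\vt(y_r,\xi_r)+e_{\xi_rF}(x_r,v_r)=f(\ox)-\vt(y_r)+\la v_r,x_r-\ox\ra-ra_r^2\ \longrightarrow\ e_f(x,v).
\end{equation}

Now let $\gamma\in\Gamma_f(w)$ be generated by numbers $\tau_k$ and a sequence of pairs $(x,v)$. Apply the construction to the $k$th pair, with $r$ so large that $\|x_r-x\|$, $\|v_r-v\|$, $a_r$ and the error in \eqref{add} are at most $\tau_k^3$. This yields an admissible sequence. By semidifferentiability, $(y^k-\oy)/\tau_k\to dF(\ox)(w)$, so $2\tau_k^{-2}e_\vt(y^k,\xi^k)\to\sigma(w)$ by Lemma \ref{pwtd}(ii). Then \eqref{add} shows that $\gamma-\sigma(w)\in K(w)$.

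Finally, suppose that $F$ is Lipschitz near $\ox$ and the MSQC holds. Let $\ell$ be a local Lipschitz constant for $F$ and for $\vt$ on its domain. Choose $x'\in\dom f$ with $\|x'-x_r\|\le\kappa a_r$. For large $r$, the pair $(x',F(x'))$ is feasible in the penalized problem, so
\[
 \tfrac r2a_r^2\le\vt(F(x'))-\vt(y_r)+\varphi(x_r)-\varphi(x')\le\big[\ell(1+\ell\kappa)+(\|v\|+1)\kappa\big]a_r.
\]
Since $\|\xi_r\|=ra_r$, the sequence $\{\xi^k\}$ can be taken bounded. Passing to a subsequence gives $\gamma-\sigma(w)\in K_b(w)$.
\end{proof}

\begin{remark}
(a) The inclusion in (i) is sharp. In Example \ref{ex1}, $e_{\xi F}(x,\xi\nabla F(x))=\xi x_1^2$ with $\xi\in[0,1]$, and $\sigma=0$. Hence $K(e_1)=[0,2]=[d^2f(e_1),p_f(e_1)]$.

(b) The condition in (ii) is only sufficient. By (i), an interval in $\sigma(w)+K(w)$ matters only where it meets $[a,b]$, for any known bounds $a\le d^2f(w)$ and $b\ge p_f(w)$. The condition of \cite[Theorem 5.1]{LP} produces such bounds with $a=b$.
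\end{remark}

In the rest of this section we apply Theorem \ref{chain} to the following inner mappings. In each case $\vt$ is an arbitrary PWTD function.
\begin{itemize}
\item[(I)] $\X=\X_1\times\cdots\times\X_m$ and $F(x)=(F_1(x_1),\ldots,F_m(x_m))$, where $F_i$ is a norm on $\X_i$ that is twice differentiable near $\ox_i$ if $\ox_i\ne0$.
\item[(II)] $F$ has layers $\Phi_1,\ldots,\Phi_N$, each of which is either twice differentiable near $\oa_{l-1}$ or \emph{conic}. The latter means that $\Phi_l(\oa_{l-1}+d)=\oa_l+H_l(d)$ for small $d$, with $H_l$ Lipschitz and positively homogeneous.
\item[(III)] $F$ is Lipschitz near $\ox$ and satisfies $F(x)\in\{G_1(x),\ldots,G_N(x)\}$ there, with twice differentiable mappings $G_j$.
\item[(IV)] $F=\lambda\circ G$, where $G:\X\to\mathbb{S}^m$ is twice differentiable and $\lambda(X)$ is the vector of eigenvalues of $X$ in nonincreasing order.
\end{itemize}
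These types are modelled on the four types in \cite[Section 5]{LP}, where the outer function is always Clarke regular.

\subsection{Composite functions of type I}

\begin{proposition}
Let $F$ be of type I and $\ov\in\hp f(\ox)$. Then $f$ is parabolically regular and properly twice epi-differentiable at $\ox$ for $\ov$. For $w\in\mathcal{C}_f(\ox,\ov)$,
\[
 d^2f(w)=\sigma(w)+\sum_{i:\,\ox_i\ne0}\frac{\la\ov_i,\ox_i\ra}{F_i(\ox_i)}\,\la w_i,\nabla^2F_i(\ox_i)w_i\ra.
\]
\end{proposition}
\begin{proof}
Along an admissible sequence, $v_i^k\in\hp(\xi_i^kF_i)(x_i^k)$, and $e_{\xi^kF}$ is a sum over the blocks. By \eqref{euler}, $\la v_i^k,x_i^k\ra=\xi_i^kF_i(x_i^k)$. So a block with $\ox_i=0$ contributes nothing, and for the other blocks $\xi_i^k\to\la\ov_i,\ox_i\ra/F_i(\ox_i)$. By \eqref{smooth}, the displayed sum is the only possible element of $K(w)$. Now apply Theorem \ref{chain}.
\end{proof}

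\subsection{Composite functions of type II}

Conic layers include all continuous piecewise affine mappings and all norms at the origin. Let $S$ be the set of indices of the twice differentiable layers, and put $H_l:=\Phi_l'(\oa_{l-1})$ for $l\in S$. Given $w$, put $b_0:=w$ and $b_l:=H_l(b_{l-1})$, so that $b_N=dF(\ox)(w)$. Let $\Lambda(w)$ be the set of multipliers $\zeta=(\zeta_0,\ldots,\zeta_N)$ with
\[
 \zeta_0=\ov,\qquad\zeta_{l-1}\in\partial(\zeta_lH_l)(b_{l-1})\ \text{ for }l\in[N],\qquad\zeta_N\in\partial\vt(\oy;b_N),
\]
and define
\[
 \gamma(\zeta,w):=\sum_{l\in S}\big\la\zeta_l,\nabla^2\Phi_l(\oa_{l-1})(b_{l-1},b_{l-1})\big\ra.
\]
We call $\zeta\in\Lambda(w)$ \emph{supporting} if $\zeta_N\in\hp\vt(\oy)$ and $\zeta_lH_l\ge\la\zeta_{l-1},\cdot\ra$ for all $l\in[N]$.

\begin{proposition}\label{layers}
Let $F$ be of type II, let the MSQC hold at $\ox$, and let $\ov\in\hp f(\ox)$.
\begin{enumerate}
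\item[(i)] The function $d^2f$ is proper with domain $\mathcal{C}_f(\ox,\ov)$. For each $w$ in this cone there is $\zeta\in\Lambda(w)$ with $d^2f(w)=\sigma(w)+\gamma(\zeta,w)$. If all elements of $\Lambda(w)$ are supporting, this $\zeta$ maximizes $\gamma(\cdot,w)$ over $\Lambda(w)$.
\item[(ii)] Suppose that for each nonzero $w\in\mathcal{C}_f(\ox,\ov)$, the set of values $\gamma(\zeta,w)$ at the non-supporting $\zeta\in\Lambda(w)$ has empty interior. Then $f$ is parabolically regular and properly twice epi-differentiable at $\ox$ for $\ov$.
\end{enumerate}
\end{proposition}
\begin{proof}
We first show that $K_b(w)\subset\gamma(\Lambda(w),w)$. Take an admissible sequence with convergent $\{\xi^k\}$. Put $a_0^k=x^k$ and $a_l^k=\Phi_l(a_{l-1}^k)$, so that $b_l^k:=(a_l^k-\oa_l)/\tau_k\to b_l$. Repeated use of \eqref{lipchain} gives vectors with
\[
 \zeta_0^k=v^k,\qquad\zeta_{l-1}^k\in\partial(\zeta_l^k\Phi_l)(a_{l-1}^k),\qquad\zeta_N^k=\xi^k.
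\]
They are bounded because the layers are Lipschitz, so we may assume that $\zeta^k\to\zeta$. For a conic layer, \eqref{euler} and the sum rule for Lipschitz functions give
\[
 \zeta_{l-1}^k\in\partial(\zeta_l^kH_l)(b_{l-1}^k)\subset\partial(\zeta_lH_l)(b_{l-1}^k)+\B\big(0,\ell\|\zeta_l^k-\zeta_l\|\big),
\]
where $\ell$ is a Lipschitz constant of $H_l$. For $l\in S$ we have $\zeta_{l-1}^k=\nabla\Phi_l(a_{l-1}^k)\zeta_l^k$. Passing to the limit, we obtain $\zeta\in\Lambda(w)$. Next,
\[
 e_{\xi^kF}(x^k,v^k)=\sum_{l=1}^N\big[\la\zeta_{l-1}^k,a_{l-1}^k-\oa_{l-1}\ra-\la\zeta_l^k,a_l^k-\oa_l\ra\big].
\]
The terms of the conic layers vanish by \eqref{euler}. By \eqref{smooth}, the others add up to $\frac12\tau_k^2\gamma(\zeta,w)+o(\tau_k^2)$. This proves the inclusion.

Now let $\zeta$ be supporting, and let $a_0=\ox+\tau w'\in\dom f$ and $a_l=\Phi_l(a_{l-1})$, where $\tau\downarrow0$ and $w'\to w$. By \eqref{taylor} and $d\vt(\oy)\ge\la\zeta_N,\cdot\ra$,
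\[
 f(a_0)-f(\ox)\ge\la\zeta_N,a_N-\oa_N\ra+\tfrac12\tau^2\sigma(w)+o(\tau^2).
\]
The difference $\la\zeta_l,a_l-\oa_l\ra-\la\zeta_{l-1},a_{l-1}-\oa_{l-1}\ra$ is nonnegative for a conic layer. Summed over $l\in S$, it equals $\frac12\tau^2\gamma(\zeta,w)+o(\tau^2)$. Therefore
\begin{equation}\label{lower}
 d^2f(w)\ge\sigma(w)+\gamma(\zeta,w)\quad\text{for every supporting }\zeta\in\Lambda(w).
\end{equation}

Assertion (i) follows from Theorem \ref{chain}(i), the inclusion and \eqref{lower}. For the same reasons, each number in $(d^2f(w),p_f(w)]$ has the form $\sigma(w)+\gamma(\zeta,w)$ with a non-supporting $\zeta\in\Lambda(w)$. Under the hypothesis of (ii), this interval is thus empty for every nonzero critical $w$. By Lemma \ref{basic}, $W_f=\emptyset$, and (ii) follows.
\end{proof}

\begin{remark}
The hypothesis of (ii) holds if there are at most countably many non-supporting multipliers in each direction. There are none if $\partial\vt(\oy)=\hp\vt(\oy)$ and all the functions $\zeta_lH_l$ are convex. In that case (i) is the familiar maximum formula for fully subamenable and decomposable functions (cf.\ \cite{MMS22,Sha}). If the $H_l$ are semialgebraic, then Propositions \ref{tame} and \ref{layers}(i) give proper twice epi-differentiability for every $\ov\in\hp f(\ox)$, with no condition on the multipliers. Example \ref{ex2} is of type II and shows that this fails for general $H_l$.
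\end{remark}

\subsection{Composite functions of type III}

\begin{proposition}\label{pieces}
Let $F$ be of type III, let the MSQC hold at $\ox$, and let $\ov\in\hp f(\ox)$. Then $f$ is parabolically regular and properly twice epi-differentiable at $\ox$ for $\ov$. For each $w\in\mathcal{C}_f(\ox,\ov)$ we have $d^2f(w)=\sigma(w)+c$, where
\begin{equation}\label{piecemult}
 c=\sum_{j\in J}\mu_j\la\xi,\nabla^2G_j(\ox)(w,w)\ra\quad\text{and}\quad\ov=\sum_{j\in J}\mu_j\nabla G_j(\ox)\xi
\end{equation}
for some $\xi\in\partial\vt(\oy;dF(\ox)(w))$, some $J\subset\{j\mid G_j(\ox)=\oy\}$, and weights $\mu_j\ge0$ with sum $1$.
\end{proposition}
\begin{proof}
By Theorem \ref{chain}, it suffices to show that $K_b(w)$ is finite and that its elements have the form \eqref{piecemult}. Let $c\in K_b(w)$ be generated by an admissible sequence with $\xi^k\to\xi$. Along a subsequence, the set $J=\{j\mid G_j(x^k)=F(x^k)\}$ is fixed, and all $y^k$ lie in the relative interior of one face $E$ of one polyhedron $C_i$. Then $\oy\in E$, and $G_j(\ox)=\oy$ for $j\in J$.

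Near $x^k$ we have $\xi^kF\le\max_{j\in J}\xi^kG_j$, with equality at $x^k$. Hence $v^k=\sum_{j\in J}\mu_j^k\nabla G_j(x^k)\xi^k$ for convex weights $\mu^k$, which we may assume to converge to some $\mu$. Now \eqref{smooth} gives \eqref{piecemult}. Moreover, $\xi^k-\nabla\vt_i(y^k)$ is orthogonal to $E-\oy$, and so is its limit $\xi-\nabla\vt_i(\oy)$.

Let $(c',\xi',\mu')$ come from any admissible sequence with the same triple $(i,E,J)$. Along the \emph{first} sequence, we have
\begin{align*}
 \la\nabla\vt_i(\oy),y^k-\oy\ra=\la\xi',y^k-\oy\ra&=\sum_{j\in J}\mu_j'\la\xi',G_j(x^k)-G_j(\ox)\ra+o(\tau_k^2)\\
 &=\la\ov,x^k-\ox\ra+\tfrac12\tau_k^2c'+o(\tau_k^2).
\end{align*}
The same identity holds with $c$ in place of $c'$, so $c=c'$. There are finitely many triples $(i,E,J)$, and therefore $K_b(w)$ is finite.
\end{proof}

\begin{remark}
Already for $N=1$, this treats every regular subgradient without the regularity of $\vt$ and the subdifferential inclusion assumed in \cite[Proposition 5.7]{LP}. The closest earlier results are \cite[Section 5]{BGYZZ}, for an indicator $\vt$ and a $C^2$ mapping $F$, and the gph-regularity of piecewise $C^2$ mappings in \cite[Proposition 2.12]{LXZ}. Gph-regularity does not reach types I and II. Contrary to \cite[Example 2.10]{LXZ}, it fails for the Euclidean norm at the origin, because $\|(\tau,\tau^{3/2})\|-\tau\sim\tau^2/2$.
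\end{remark}

\subsection{Composite functions of type IV}

Let $\oX:=G(\ox)$ have distinct eigenvalues $\mu_j$ with eigenprojections $\oP_j$, and put $A_j:=\mu_jI-\oX$. Define
\[
 \mathcal{V}(v):=\{V\in\mathbb{S}^m\mid V\oX=\oX V,\ \nabla G(\ox)V=v\}.
\]
The condition $\mathcal{V}(0)=\{0\}$ says that $G$ is transversal at $\ox$ to the manifold of matrices with the spectrum of $\oX$.

\begin{proposition}
Let $F$ be of type IV and $\ov\in\hp f(\ox)$. Suppose that $\mathcal{V}(0)=\{0\}$ or that the MSQC holds at $\ox$. Then $f$ is properly twice epi-differentiable at $\ox$ for $\ov$. For each $w\in\mathcal{C}_f(\ox,\ov)$ there is $V\in\mathcal{V}(\ov)$ such that, with $Z=G'(\ox)w$,
\begin{equation}\label{spec}
 d^2f(w)=\sigma(w)+\Big\la V,\ \nabla^2G(\ox)(w,w)+2\sum_j\oP_jZA_j^\dagger Z\oP_j\Big\ra.
\end{equation}
If $\mathcal{V}(0)=\{0\}$, then $V$ is unique and $f$ is parabolically regular at $\ox$ for $\ov$.
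\end{proposition}
\begin{proof}
For $X$ near $\oX$, let $P_j(X)$ be the spectral projection for the eigenvalues near $\mu_j$, and put $\pi(X)=\sum_j\mu_jP_j(X)$. These mappings are continuous. The mapping $\lambda$ is constant along $t\mapsto e^{t\Omega}Xe^{-t\Omega}$ for skew-symmetric $\Omega$, and $\lambda(X+t(X-\pi(X)))=\lambda(X)+t(\lambda(X)-\oy)$ for small $|t|$. Testing $V\in\hp(\xi\lambda)(X)$ along these curves gives
\begin{equation}\label{commute}
 VX=XV,\qquad\la V,X-\pi(X)\ra=\la\xi,\lambda(X)-\oy\ra.
\end{equation}
By continuity, \eqref{commute} also holds for $V\in\partial(\xi\lambda)(X)$.

Take an admissible sequence, with convergent $\{\xi^k\}$ if only the MSQC is assumed. Put $X^k=G(x^k)$ and $P_j^k=P_j(X^k)$. By \eqref{lipchain}, $v^k=\nabla G(x^k)V^k$ with $V^k\in\partial(\xi^k\lambda)(X^k)$. The sequence $\{V^k\}$ is bounded. This is clear if $\{\xi^k\}$ converges. If $\mathcal{V}(0)=\{0\}$, it holds because normalizing an unbounded subsequence would produce a nonzero element of $\mathcal{V}(0)$. So we may assume that $V^k\to V\in\mathcal{V}(\ov)$. By \eqref{commute}, $V^k=\sum_jP_j^kV^kP_j^k$ and
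\[
 e_{\xi^kF}(x^k,v^k)=\big\la V^k,\oX-X^k+G'(x^k)(x^k-\ox)\big\ra+\sum_j\la V^k,P_j^kA_jP_j^k\ra.
\]
The first term is handled by \eqref{smooth}. For the second, write $P_j^kA_jP_j^k=(B_j^k)^\top A_jB_j^k$, where
\[
 B_j^k:=A_j^\dagger A_jP_j^k=A_j^\dagger(X^k-\oX)P_j^k+A_j^\dagger P_j^k\,(\mu_jI-X^k)P_j^k.
\]
Since $A_j^\dagger P_j^k\to0$ and $(\mu_jI-X^k)P_j^k=O(\tau_k)$, we have $B_j^k/\tau_k\to A_j^\dagger Z\oP_j$. Hence $2\tau_k^{-2}e_{\xi^kF}(x^k,v^k)$ converges to the inner product in \eqref{spec}.

Theorem \ref{chain}(i) now gives \eqref{spec}, so $d^2f$ is proper. If $\mathcal{V}(0)=\{0\}$, then $\mathcal{V}(\ov)$ and $K(w)$ are singletons, and Theorem \ref{chain}(ii) applies. Under the MSQC, Proposition \ref{tame} applies because $\lambda$ is Lipschitz and semialgebraic.
\end{proof}

When $G$ is the identity and $\vt$ is symmetric, the curvature term in \eqref{spec} is the one found in \cite{MS24} and \cite[Theorem 3.4]{DSW}.

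\appendix
\section{A minimization lemma}

\begin{lemma}\label{box}
Let $h$ be lsc, $\ov\in\hp h(\ox)$, $u^0\in\X$ and $T,\rho,\ve>0$. Let $\theta$ be $C^1$ on $[0,T]$ with $\theta(0)=0$, and put $\chi(t,u)=\frac t2\Delta^2_th(u)-\theta(t)$ and $Q=(0,T]\times\B(u^0,\rho)$. Suppose that $\chi\ge-\ve\rho$ on $Q$, that $\chi(T,\cdot)\ge0$ on $\B(u^0,\rho)$, and that $\chi(t_0,u^0)<0$ for some $t_0\in(0,T)$. Then there are $(t,u)\in Q$ and $v\in\hp h(\ox+tu)$ with
\[
 \|v-\ov\|\le2\ve\quad\text{and}\quad e_h(\ox+tu,v)=t^2\theta'(t).
\]
\end{lemma}
\begin{proof}
Put $\mu=\ve/\rho$. The lsc function $\chi(t,u)+\mu\|u-u^0\|^2$ has a finite negative infimum over $Q$. It is nonnegative if $t=T$ or $\|u-u^0\|=\rho$. By \eqref{reg} and $\theta(0)=0$, a minimizing sequence stays away from $t=0$. So the infimum is attained at an interior point $(t,u)$ of $Q$. Minimality in $u$ gives
\[
 v:=\ov-2\mu(u-u^0)\in\hp h(\ox+tu),
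\]
and $\|v-\ov\|\le2\mu\rho=2\ve$. Now keep $d:=tu$ fixed, and put $a:=h(\ox+d)-h(\ox)-\la\ov,d\ra$. Along the curve $s\mapsto(s,d/s)$, the minimized function equals
\[
 a/s-\theta(s)+\mu\|d/s-u^0\|^2.
\]
Its derivative vanishes at $s=t$, which gives $t^2\theta'(t)=-a+\la v-\ov,d\ra=e_h(\ox+d,v)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BGYZZ} M. Benko, H. Gfrerer, J. J. Ye, J. Zhang and J. Zhou, Second-order optimality conditions for general nonconvex optimization problems and variational analysis of disjunctive systems, arXiv:2203.10015.

\bibitem{BM} M. Benko and P. Mehlitz, Why second-order sufficient conditions are, in a way, easy -- or -- revisiting calculus for second subderivatives, \emph{J. Convex Anal.} 30 (2023).

\bibitem{BS} J. F. Bonnans and A. Shapiro, \emph{Perturbation Analysis of Optimization Problems}, Springer, 2000.

\bibitem{Cha} R. W. Chaney, Second-order directional derivatives for nonsmooth functions, \emph{J. Math. Anal. Appl.} 128 (1987).

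\bibitem{DSW} C. Ding, E. Sarabi and S. Wang, Twice epi-differentiability of spectral functions and its applications, arXiv:2602.05357.

\bibitem{DM} L. van den Dries and C. Miller, Geometric categories and o-minimal structures, \emph{Duke Math. J.} 84 (1996).

\bibitem{Gfr} H. Gfrerer, On directional metric regularity, subregularity and optimality conditions for nonsmooth mathematical programs, \emph{Set-Valued Var. Anal.} 21 (2013).

\bibitem{HL} J.-B. Hiriart-Urruty and C. Lemar\'echal, \emph{Convex Analysis and Minimization Algorithms II}, Springer, 1993.

\bibitem{HN} L. R. Huang and K. F. Ng, Second-order necessary and sufficient conditions in nonsmooth optimization, \emph{Math. Program.} 66 (1994).

\bibitem{LXZ} X. Liu, M. Xu and L. Zhang, Second-order optimality conditions for nonsmooth constrained optimization with applications to bilevel programming, arXiv:2511.02439, version of November 2025.

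\bibitem{LP} Y. Liu and S. Pan, Twice epi-differentiablity and parabolic regularity of a class of non-amenable functions, arXiv:2212.00303.

\bibitem{MMS21} A. Mohammadi, B. S. Mordukhovich and M. E. Sarabi, Parabolic regularity in geometric variational analysis, \emph{Trans. Amer. Math. Soc.} 374 (2021).

\bibitem{MMS22} A. Mohammadi, B. S. Mordukhovich and M. E. Sarabi, Variational analysis of composite models with applications to continuous optimization, \emph{Math. Oper. Res.} 47 (2022).

\bibitem{MS20} A. Mohammadi and M. E. Sarabi, Twice epi-differentiability of extended-real-valued functions with applications in composite optimization, \emph{SIAM J. Optim.} 30 (2020).

\bibitem{MS24} A. Mohammadi and E. Sarabi, Parabolic regularity of spectral functions, arXiv:2301.04240.

\bibitem{OM} W. Ouyang and A. Milzarek, From metric to strong metric regularity: a second subderivative criterion for definable prox-regular subdifferentials, arXiv:2611.17164.

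\bibitem{PR} R. A. Poliquin and R. T. Rockafellar, Prox-regular functions in variational analysis, \emph{Trans. Amer. Math. Soc.} 348 (1996).

\bibitem{Roc88} R. T. Rockafellar, First- and second-order epi-differentiability in nonlinear programming, \emph{Trans. Amer. Math. Soc.} 307 (1988).

\bibitem{RW} R. T. Rockafellar and R. J-B Wets, \emph{Variational Analysis}, Springer, 1998.

\bibitem{Sha} A. Shapiro, On a class of nonsmooth composite functions, \emph{Math. Oper. Res.} 28 (2003).

\bibitem{WW} X. Wang and Z. Wang, Every proximal mapping is a resolvent of level proximal subdifferential, \emph{Optim. Lett.} 18 (2024).

\end{thebibliography}
\end{document}
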